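# Neural Lyapunov Certificates of Nearly Optimal Size for Unknown Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Converse theorems for neural Lyapunov functions assert that some network works, but they do not say how large it is or how to find it. We answer both questions in terms of one number $R=L/\alpha$, where $L$ is a Lipschitz constant of the dynamics and $\alpha$ is the size of the disturbances that the system tolerates. In dimension $n$, a fixed layer of $O((R\log R)^n)$ tanh neurons contains a Lyapunov certificate for every such system, however long its transients. One linear program, built from $O(R^n)$ noisy samples, determines the output weights. Given a local Lyapunov function, no neighborhood of the origin has to be excluded, and a neural controller can be learned as well. We prove that $\Omega(R^n/\log R)$ neurons are necessary even when all weights are free. For polynomial certificates, the worst-case degree is exactly of order $R\log R$.

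## 1 Introduction

Certifying a region of attraction (ROA) from data requires two choices before training starts: how densely to sample the dynamics, and how large a network to use. If training then fails, the cause may be the data, the network, the optimizer, or the system itself.

Zhou, Quartz, De Sterck and Liu [1] gave stability guarantees for learning a model, a controller and a Lyapunov function together. Their Theorem 3 shows that some network satisfies the Lyapunov conditions outside a small neighborhood of the origin. Their Theorem 4 transfers verified conditions from the model to the true system. It concludes asymptotic stability from a local quadratic Lyapunov function and an assumption on the level sets of the trained network. Neither theorem bounds the width or the amount of data, and their Appendix D leaves open the design of a complete algorithm.

We prove quantitative versions of both theorems and show that they are nearly optimal. Approximating a classical converse Lyapunov function does not suffice, since the available bounds on its derivatives grow exponentially with the settling time. We start instead from the volume of the set that the disturbed system can reach from a point. After smoothing, this volume decreases at an inverse polynomial rate in $R$, whatever the settling time.

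**Related work.** The framework of [1] builds on [2]. Liu et al. [3] obtain neural certificates for nearly the whole ROA. The strongest existence result we know is due to Liu [4]. For systems with an asymptotically stable homogeneous leading part, he multiplies a local Lyapunov function by a neural correction and obtains strict decrease up to the origin, without a width bound. Our result covers these systems with an explicit width, although we do not approximate a prescribed maximal Lyapunov function as he does. Grüne [5] counts the neurons needed to approximate compositional Lyapunov functions to a given accuracy.

For exponentially stable polynomial systems, Peet and Papachristodoulou [6] bound the degree of a Lyapunov function. Zhao, Zhao and Gan [7] show that the worst-case degree is exponential in the ratio of the Lipschitz constant to the decay rate. We use a different parameter, and need neither polynomial dynamics nor exponential stability.

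On the algorithmic side, piecewise affine linear programming succeeds on sufficiently fine meshes for known smooth, exponentially stable systems [8]. Unknown Lipschitz systems are treated in [9, 10]. The method of Hsieh, Waga and Suenaga [10] terminates relative to a chosen hypothesis space. We provide a space that is guaranteed in advance to contain a certificate.

Several of our tools are borrowed. Volume functions come from the time functions of Geroch and Hawking [11, 12]; see [13] for the link with Lyapunov theory. Disturbed reachable sets appear in converse barrier theorems [14]. We use needle polynomials [15] and a variant of Mhaskar's conversion of polynomials into networks [16]. The width lower bound uses Warren's theorem [17] in the manner of Bartlett and Williamson [18]. Lemma 5 adapts the classical weak-type estimate for logarithmic derivatives [19].

**Contributions.**

- We prove a converse theorem with an explicit width and a hidden layer independent of the system (Theorem 1).
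- We give a sound and complete algorithm for unknown systems. It tolerates noise and needs no assumption on the learned level sets (Theorems 2 and 3).
- We show that the polynomial degree and the sample count for control are optimal up to constants, and that the width is optimal up to logarithms (Theorem 4).

## 2 Preliminaries

We study a control system $\dot x=F(x,u)$ and its closed loop
$$\dot x=f(x):=F(x,\kappa(x)).$$
After scaling, the state lies in a compact set $D\subset Q:=[-1,1]^n$. Write $B(x,\rho)$ for the closed Euclidean ball, $B_\rho=B(0,\rho)$, and $\mu$ for Lebesgue measure. Fix $r>0$ and a compact set $K$ with $B_r\subset K\subset D$.

Positive constants $c,C$ depend only on $n$, on the integer $k$ below and, in statements about controllers, on the input dimension $m$.

**Model assumptions**

**Assumption 1 (Lipschitz dynamics).** We have $f(0)=0$, and $f$ is $L$-Lipschitz on $D$ with $L$ known.

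This is assumed throughout. By Kirszbraun's theorem, we extend $f$ to $\mathbb R^n$ with the same Lipschitz constant. The next assumption is used only where stated.

**Assumption 2 (Local certificate).** We know an integer $k\ge2$, a number $\lambda\in(0,1]$ and a function $U\in C^1(Q)$ with $U(0)=0$ and $|\nabla U|\le1$, such that
$$\nabla U(x)\cdot f(x)\le-\lambda L|x|^k\qquad(x\in B_r).\tag{1}$$

For quadratic $U$ and $k=2$, this is the local condition in Assumption 3 of [1], with the decay constant made explicit. The systems of [4] also satisfy it for small $r$; see Lemma 2 there and the estimate following it. When Assumption 2 is not imposed, we set $U=0$, $k=2$ and $\lambda=1$.

An *$a$-solution* is a locally absolutely continuous curve with $|\dot x-f(x)|\le a$ almost everywhere.

**Definition 1 (Margin).** The system has *margin* $\alpha>0$ if there is $T<\infty$ such that every $\alpha$-solution starting in $K$ satisfies $B(x(t),\alpha/L)\subset D$ for $t\ge0$, and $x(t)\in B_r$ for $t\ge T$.

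None of our bounds depends on $T$.

**Definition 2 (Certificate).** For $V\in C^1(Q)$, put $V^c=\{x\in D:V(x)\le c\}$. We call $V$ an *$a$-certificate* if $V<6$ on $K$, $V>6$ on $\partial D$, $V>3$ on $D\setminus B_r$, and
$$\nabla V\cdot f+a|\nabla V|<0\quad\text{on }\{x\in D:3\le V(x)\le6\}.$$
It is *exact* for a vector field $g$ if also $V(x)>V(0)$ and $\nabla V(x)\cdot g(x)<0$ on $V^6\setminus\{0\}$. Without qualification, exact means exact for $f$.

The levels 3 and 6 are a normalization. For an exact certificate, $V-V(0)$ is a strict Lyapunov function. The origin is then uniformly asymptotically stable (UAS), and $V^6$ lies in its ROA.

The next lemma shows that a margin is necessary for a certificate, and that asymptotically stable systems have one.

**Lemma 1.**

(a) Let $V$ be an $a$-certificate with $a>0$. Then $V^3\subset B_r$ is UAS, and $V^6\supset K$ is forward invariant and lies in the ROA of $V^3$. The system has margin $\min\{a,L\operatorname{dist}(V^6,\partial D)\}$.

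(b) Suppose that the origin is asymptotically stable, and that all solutions from $K$ stay in $\operatorname{int}D$ and converge to it. Then the system has a positive margin.

## 3 Learn and Certify Dynamics with One Linear Program

Fix a trial margin $0<\alpha\le Lr$ and put $R=L/\alpha$. Here and in Appendices A.2–A.5, we rescale time so that $L=1$. For a sufficiently large constant $C_1$, set
$$M=\lceil C_1R\log(2R/\lambda)\rceil,\qquad d=4M,$$
$$\gamma=M^{-3n-1},\qquad \varepsilon=\gamma/M,\qquad s=\lambda M^{-3n-4k-4},\qquad\delta=sM^{-5}.$$
Nets of a set are always taken inside that set.

### 3.1 A model of the dynamics

Sample $f$ on an $\alpha/16$-net of $D$, with measurement errors at most $\alpha/16$. This takes $CR^n$ samples. The nearest-sample model $\phi$ satisfies
$$|\phi-f|\le\alpha/8\quad\text{on }D.\tag{2}$$
Any model satisfying (2) can be used, including the dynamics network of [1].

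### 3.2 The hidden layer and its output weights

Choose $b\in\mathbb R$ at which $\tanh$ and all its derivatives are nonzero. This excludes only countably many values. Our networks have the form
$$\sum_{w\in\mathbb N_0^n,\ |w|_1\le d}a_w\tanh(b+t_0\,w\cdot x),\tag{3}$$
with $t_0>0$ fixed in Lemma 2. There are $\binom{n+d}{n}$ neurons. Lemma 2 shows that each polynomial $p$ of degree at most $d$ is the degree-$d$ Taylor polynomial at $0$ of exactly one network (3). We denote this network by $\mathcal Np$. Its weights solve a linear system.

We seek $p$ satisfying the following inequalities, which are linear in its coefficients:
$$\begin{aligned}
-s\le p&\le9+s&&\text{on }Q,&\qquad p&\le5+s&&\text{on }K,\\
p&\ge4-s&&\text{on }D\setminus B_r,&p&\ge8-s&&\text{on }\partial D,
\end{aligned}\tag{4}$$
$$\begin{aligned}
\nabla p\cdot v&\le s&&\text{on }D,\\
\nabla p\cdot v&\le\gamma(1-p)+s&&\text{on }B_r,\\
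\nabla p\cdot v&\le\gamma(p-8)+s&&\text{on }D\setminus B_r.
\end{aligned}\tag{5}$$
The last two are inequalities of Zubov type. They force decrease between the levels 3 and 6 without prescribing where these levels lie. To specify the velocities $v$, fix a polytope $\Pi$ with at most $C$ vertices and $B_{\alpha/4}\subset\Pi\subset B_{3\alpha/8}$.

**Algorithm 1.**

1. Construct a model $\phi$ satisfying (2).
2. Impose each inequality in (4)–(5) on a $\delta$-net of its set, with $v$ ranging over the vertices of $\phi(x)+\Pi$.
3. If this linear program is infeasible, reject $\alpha$.
4. Otherwise take any feasible $p$, and let $J$ be the sum of its terms of degrees $1,\dots,k$.
5. If $U$ is a polynomial of degree at most $k$, return $V=\mathcal N(p-J+\varepsilon U)$. Otherwise return $V=\mathcal N(p-J)+\varepsilon U$.

## 4 Theoretical Guarantees

Throughout this section, $0<\alpha\le Lr$ and $R=L/\alpha$. All proofs are in Appendix A.

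### 4.1 Existence and size of neural Lyapunov functions

**Theorem 1 (Quantitative converse theorem).** Suppose that the system has margin $\alpha$.

(a) There is an $\alpha/8$-certificate that is a polynomial of degree at most $CR\log(2R)$. There is also one that is a network (3) with at most $C(R\log(2R))^n$ neurons.

(b) Under Assumption 2, there are exact $\alpha/8$-certificates of both kinds, up to an added multiple of $U$. The bounds hold with $\log(2R/\lambda)$ in place of $\log(2R)$. The added term is unnecessary if $U$ is a polynomial of degree at most $k$.

The hidden layer depends only on $n,k,R,\lambda$.

This recovers the existence result of [1]. It also determines, for analytic systems, when the excluded neighborhood can be removed.

**Corollary 1.** Let the origin be asymptotically stable for a locally Lipschitz $f$, and let $K$ be a compact neighborhood of the origin contained in its ROA. For a suitable $D$ and every small $r$, there is a one-hidden-layer tanh certificate. If $f$ is real analytic near the origin, an exact one exists if and only if $f$ has a real analytic strict Lyapunov function near the origin.

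### 4.2 Stability guarantees for unknown systems

**Theorem 2 (Soundness and completeness).** Algorithm 1 uses at most $CR^n$ samples and one linear program with $\binom{n+d}{n}$ variables and at most $C(R/\lambda)^C$ constraints.

(a) Every output $V$ is an $\alpha/8$-certificate for the true system. It is exact for every Lipschitz field $g$ such that $g(0)=0$, $|g-f|\le\alpha/8$ on $D$, and (1) holds for $g$. In particular, under Assumption 2 the origin is UAS and $K$ lies in its ROA.

(b) If the system has margin $\alpha$, the algorithm does not reject.

(c) Run the algorithm with $\alpha=Lr,Lr/2,Lr/4,\dots$ until it returns a function. This procedure stops if the hypothesis of Lemma 1(b) holds. Under Assumption 2, it stops only in that case.

Thus a rejection is informative: it proves that the true system lacks margin $\alpha$.

To learn the controller, let $F$ be $L_0$-Lipschitz on $D\times\mathcal U$, where $\mathcal U=[-1,1]^m$ and $F(0,0)=0$. Assume $B_{2r}\subset D$. Fix $\ell\ge1$ and a local gain $A$, such as an LQR gain. Let $\mathcal K$ be the set of $\ell$-Lipschitz feedbacks $D\to\mathcal U$ that equal $Ax$ on $B_{2r}$. Put $L=L_0(1+\ell)$, and let $\operatorname{sat}$ be the projection onto $\mathcal U$.

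**Theorem 3 (Neural Lyapunov control).** Suppose that $F(x,Ax)$ satisfies Assumption 2 with a quadratic form $U$, with $k=2$, and with $2\lambda$ in place of $\lambda$. There is a procedure that uses $CR^{n+m}$ samples of $F$ with errors at most $\alpha/16$, solves finitely many linear programs, and has the following properties.

(a) Every output consists of a feedback $\hat\kappa$, which is $\operatorname{sat}$ applied to a vector-valued network (3), and a network (3) that is an exact certificate for $F(x,\hat\kappa(x))$.

(b) It produces an output whenever some feedback in $\mathcal K$ has margin $2\alpha$.

### 4.3 Optimality

Let $n\ge2$, $D=Q$, $K=B_{1/2}$ and $r=1/16$. Call a function *decreasing* if it strictly decreases along solutions in the shell $\Sigma=\{1/5<|x|<2/5\}$. Every certificate is decreasing. So is every function satisfying the Lyapunov conditions of [1] on $K\setminus B_r$.

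**Theorem 4 (Lower bounds).** For every sufficiently large $R$, the following hold.

(a) There is a system with margin $L/R$ for which every decreasing network $\sigma\big(a_0+\sum_{j=1}^Na_j\tanh(w_j\cdot x+b_j)\big)$, with arbitrary real weights and nondecreasing $\sigma$, has $N\ge cR^n/\log R$.

(b) There is a system with margin $L/R$ for which every decreasing polynomial has degree at least $cR\log R$.

(c) Take $A=0$ and $\ell=14\sqrt m$. Suppose that a deterministic procedure returns a continuous feedback attracting $K$ to the origin for every $F$ covered by Theorem 3(b). Then it needs $cR^{n+m}$ evaluations of $F$ in the worst case, even if they are adaptive and exact.

The systems in (a) and (b) are smooth and equal $-x$ on $B_r$. They satisfy Assumption 2 with a quadratic $U$ and $\lambda=c/R$. Hence the worst-case polynomial degree is $\Theta(R\log R)$, with or without exactness. The architecture in (a) includes the one used in [1].

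## 5 Conclusion

In fixed dimension, the ratio $L/\alpha$ determines the worst-case size of a shallow tanh Lyapunov certificate up to logarithms, and that of a polynomial certificate up to constants. A certificate of this size can be computed from noisy samples by linear programming. Given a local certificate, it proves asymptotic stability of the unknown system on any prescribed compact subset of the ROA.

## References

[1] R. Zhou, T. Quartz, H. De Sterck, J. Liu. Neural Lyapunov control of unknown nonlinear systems with stability guarantees. NeurIPS, 2022.

[2] Y.-C. Chang, N. Roohi, S. Gao. Neural Lyapunov control. NeurIPS, 2019.

[3] J. Liu, Y. Meng, M. Fitzsimmons, R. Zhou. Physics-informed neural network Lyapunov functions: PDE characterization, learning, and verification. *Automatica* 175, 2025.

[4] J. Liu. Universal approximation of maximal Lyapunov functions with anchored neural networks. arXiv:2608.17290.

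[5] L. Grüne. Computing Lyapunov functions using deep neural networks. *J. Comput. Dyn.* 8, 2021.

[6] M. Peet, A. Papachristodoulou. A converse sum of squares Lyapunov result with a degree bound. arXiv:1201.2619.

[7] Y. Zhao, T. Zhao, T. Gan. Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity. arXiv:2612.03890.

[8] P. Giesl, S. Hafstein. Revised CPA method to compute Lyapunov functions for nonlinear systems. *J. Math. Anal. Appl.* 410, 2014.

[9] M. Tacchi, Y. Lian, C. Jones. Robustly learning regions of attraction from fixed data. arXiv:2305.12813.

[10] C. Hsieh, M. Waga, K. Suenaga. Certifying Lyapunov stability of black-box nonlinear systems via counterexample guided synthesis. arXiv:2503.00431.

[11] R. Geroch. Domain of dependence. *J. Math. Phys.* 11, 1970.

[12] S. Hawking. The existence of cosmic time functions. *Proc. Roy. Soc. A* 308, 1969.

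[13] P. Bernard, S. Suhr. Lyapounov functions of closed cone fields: from Conley theory to time functions. arXiv:1512.08410.

[14] J. Liu. Converse barrier functions via Lyapunov functions. *IEEE Trans. Automat. Control* 67, 2022.

[15] A. Kroó, J. Swetits. On density of interpolation points, a Kadec-type theorem, and Saff's principle of contamination in $L_p$-approximation. *Constr. Approx.* 8, 1992.

[16] H. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Comput.* 8, 1996.

[17] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

[18] P. Bartlett, R. Williamson. The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. *Neural Comput.* 8, 1996.

[19] A. Macintyre, W. Fuchs. Inequalities for the logarithmic derivatives of a polynomial. *J. London Math. Soc.* 15, 1940.

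## Appendix A: Proofs

### A.1 Proof of Lemma 1

(a) The compact set $V^6$ lies in $\operatorname{int}D$. By compactness, $V$ decreases at a uniform rate along all $a$-solutions in $\{x\in D:3\le V\le6\}$. So every $V^c$ with $3\le c\le6$ is invariant for $a$-solutions, and $V^3$ is reached from $V^6$ in bounded time. The sets $V^c$ with $c>3$ are neighborhoods of $V^3$ that shrink to it. All the assertions follow.

(b) Choose $\rho<r/2$ so that solutions from $B_{2\rho}$ remain in $B_{r/2}$. By stability and compactness, there is $T>0$ at which all solutions from $K$ lie in $B_\rho$. Up to time $T$ they fill a compact subset of $\operatorname{int}D$.

By Gronwall's inequality, an $\alpha$-solution differs on $[0,T]$ from the solution with the same initial point by at most $\alpha Te^{LT}$. For small $\alpha$ this is at most $\rho$, and the $\alpha$-solution stays farther than $\alpha/L$ from $\partial D$. At time $T$ it lies in $B_{2\rho}\subset K$. Repeating the argument keeps it in $B_r$ from then on. ∎

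### A.2 Two approximation lemmas

Write $\|p\|_Q=\max_Q|p|$. We use Markov's inequality: on a cube of half-side $a$, a partial derivative of a polynomial of degree at most $d$ is bounded by $d^2/a$ times its maximum modulus.

By enlarging $C_1$, we may assume that $M/R$ exceeds any given constant. Put $h=\alpha/24$, so that $1/M\le h\le1/24$.

**Lemma 2 (Polynomials as networks).** The linear map $\mathcal N$ is well defined. For small enough $t_0=t_0(n,d,k,s)$,
$$|\mathcal Np-p|+|\nabla(\mathcal Np-p)|\le s\|p\|_Q|x|^k\quad\text{on }Q.$$

*Proof.* The Taylor coefficient of $x^\nu$ in (3) is
$$\frac{t_0^{|\nu|}\tanh^{(|\nu|)}(b)}{\nu!}\sum_wa_ww^\nu.$$
The matrix $(w^\nu)_{|w|_1,|\nu|_1\le d}$ is invertible, because evaluating the basis $\prod_i\binom{x_i}{\nu_i}$ at the points $w$ gives a unit triangular matrix. So the weights are unique.

For $t_0\le1$ they satisfy $|a_w|\le C_dt_0^{-d}\|p\|_Q$, where $C_d$ depends only on $n,d,b$. The derivatives of $\mathcal Np$ of order $d+1$ are therefore at most $C_d't_0\|p\|_Q$. Taylor's theorem and $k\le d$ give the claim. ∎

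**Lemma 3 (An almost polynomial mollifier).** There is a Lipschitz probability density $\eta$, supported in $B_h$ and at least $1/4$ on $B_{1/M}$, with the following property. For each bounded measurable $W$ on $2Q$, there is a polynomial $\mathcal SW$ of degree at most $d$ such that
$$|\mathcal SW-\eta*W|+|\nabla(\mathcal SW-\eta*W)|\le\frac sM\sup_{2Q}|W|\quad\text{on }Q.$$

*Proof.* Let $\Delta=3\sqrt n$, let $T_M$ be the Chebyshev polynomial, and set
$$q(z)=T_M\big(1+(h^2-|z|^2)/\Delta^2\big)^2.$$
For $h\le|z|\le\Delta$ we have $0\le q\le1$ and $|\nabla q|\le CM^2$. On $B_h$ we have $1\le q\le q(0)$.

For $y\ge1$, the Chebyshev polynomial satisfies $T_M(y)\ge\frac12(y+\sqrt{y^2-1})^M$ and $(\log T_M)'(y)\le M^2$. Hence
$$q(0)\ge\tfrac14e^{Mh/\Delta}\ge4,\qquad q\ge e^{-2/9}q(0)\ge q(0)/2\ \text{ on }B_{1/M}.$$
So $I=\int_{B_h}(q-1)$ lies between $cM^{-n}q(0)$ and $q(0)$. Define
$$\eta=I^{-1}(q-1)\mathbf 1_{B_h},\qquad\mathcal SW(x)=I^{-1}\int_{2Q}q(x-y)W(y)\,dy.$$
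Then $\eta$ has the stated properties. The convolution $\eta*W$ is $C^1$ near $Q$ because $\nabla\eta\in L^1$.

On $Q$, the difference $\mathcal SW-\eta*W$ has kernel $I^{-1}\min\{q,1\}$, evaluated in $B_\Delta$. Its size and Lipschitz constant are thus at most $CM^{n+2}e^{-cM/R}\sup|W|$.

Finally, put $\tau=\log(2R/\lambda)$. Then $M/R\ge C_1\tau$, $\log M\le\log(2C_1)+2\tau$ and $\log(1/\lambda)\le\tau$. For large $C_1$, these give $CM^{n+2}e^{-cM/R}\le s/M$. ∎

### A.3 The volume of the reachable set

**Lemma 4.** If the system has margin $\alpha$, there is a Borel function $W:\mathbb R^n\to[0,9]$ such that $V_0=\eta*W$ satisfies (4)–(5) with $s=0$, for all $v\in B(f(x),\alpha/2)$.

*Proof.* Let $\mathcal R_a(X)$ be the set reached from $X$ by $a$-solutions at times $t\ge0$. Put $\beta=14h$. Call a point *recurrent* if a $\beta$-solution returns to it after a positive time. We repeatedly use the following consequence of $L=1$:
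$$\xi\text{ is an }a\text{-solution and }|e|+|\dot e|\le a'\ \Longrightarrow\ \xi+e\text{ is an }(a+a')\text{-solution}.\tag{6}$$

**Step 1: two invariant sets.** Let $\Lambda$ be the set of points that $\alpha$-solutions from $K$ can reach at arbitrarily large times. It is invariant for $\alpha$-solutions, and $\Lambda\subset B_r$ by Definition 1. Let $Z$ be the set of recurrent points in $\Lambda$, and define
$$S=\mathcal R_\beta(\{y:\operatorname{dist}(y,Z)<3h\}),\qquad\Omega_0=\mathcal R_\beta(K+B_h),\qquad\Omega=\Omega_0\cup S.$$

Take $z\in Z$, a periodic $\beta$-solution $\xi$ with $\xi(0)=z$, and a vector $|e|\le5h$. By (6), $\xi(t)+\min\{t,1\}e$ is an $\alpha$-solution, since $\beta+10h=\alpha$. It starts at $z$ and passes through $z+e$. Thus $Z+B_{5h}\subset\Lambda$. Translating solutions by constant vectors now gives
$$S+B_{2h}\subset\mathcal R_{\beta+2h}(Z+B_{5h})\subset\Lambda\subset B_r.\tag{7}$$

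Next, let $z\in\Omega_0+B_{2h}$ be recurrent. By translation and recurrence, there is a $(\beta+2h)$-solution $\xi$ that visits $z$ at arbitrarily large times, with $\xi(0)=x_0+e$, $x_0\in K$ and $|e|\le3h$. The curve $\xi(t)-\max\{1-t,0\}e$ is a $(\beta+8h)$-solution from $K$. Hence $z\in\Lambda$.

Together with (7), this shows that every recurrent point of $\Omega+B_{2h}$ belongs to $Z$. Consequently,
$$B(x,h)\text{ meets }\Omega\text{ and contains a recurrent point}\ \Longrightarrow\ B(x,h)\subset S.\tag{8}$$

**Step 2: the function and its levels.** Define
$$W(y)=4\cdot\mathbf 1_{\{y\notin S\}}+4\cdot\mathbf 1_{\{y\notin\Omega\}}+4^{-n}\mu(\mathcal R_\beta(y)\cap2Q).$$
Each term is nonincreasing along $\beta$-solutions.

The $\beta$-solutions on a bounded time interval from a compact set form a compact family, by the Arzelà–Ascoli theorem. So the relation $\{(y,z):z\in\mathcal R_\beta(y)\}$ and the sets $S,\Omega$ are $\sigma$-compact. Tonelli's theorem shows that $W$ is Borel.

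Clearly $0\le V_0\le9$. The remaining inequalities in (4) hold for the following reasons.

- If $x\in K$, then $B(x,h)\subset\Omega$, so $V_0(x)\le5$.
- If $x\notin B_r$, then $B(x,h)$ misses $S$ by (7), so $V_0(x)\ge4$.
- By (6) and (7), $\Omega\subset\mathcal R_\alpha(K)+B_h$. This set has distance at least $23h$ from $\partial D$, so $V_0\ge8$ on $\partial D$.

**Step 3: weak decrease.** Fix $x\in D$ and $v$ with $|v-f(x)|\le\alpha/2=12h$. Put $E_t(y)=W(y)-W(y+tv)$.

For $y\in B(x,h)$ and $0\le t|v|\le h$, the segment from $y$ to $y+tv$ with velocity $v$ is a $\beta$-solution. Thus $E_t\ge0$ on $B(x,h)$. Since
$$V_0(x)-V_0(x+tv)=\int\eta(x-y)E_t(y)\,dy,\tag{9}$$
we obtain $\nabla V_0(x)\cdot v\le0$.

**Step 4: strict decrease.** Suppose also that $1<V_0(x)<8$. Then $B(x,h)$ meets $\Omega$ and is not contained in $S$. By (8), it contains no recurrent point.

Put $\rho=1/M$ and $\tau=\rho/(2\sqrt n+2)$. Take $y\in B(x,\rho/2)$ and $|e|\le h$. From $y$, move with velocity $v+e$ for time $\tau/2$, and then with velocity $v-e$ for time $\tau/2$. The speed is at most $\sqrt n+1$, so the path stays in $B(x,\rho)\subset B(x,h)$. It is therefore a $\beta$-solution, and it ends at $y+\tau v$.

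As $e$ varies, the midpoints of these paths fill a ball of radius $\tau h/2$ in $\mathcal R_\beta(y)\cap2Q$. None of them is reachable from $y+\tau v$, since that point would then be recurrent. Hence
$$E_\tau(y)\ge c(\tau h)^n\ge cM^{-2n}.$$

Now take $t=\tau/j$ for a large integer $j$. We have $E_\tau(y)=\sum_{i<j}E_t(y+itv)$, and each translate $B(x,\rho/2)+itv$ lies in $B(x,\rho)$. Since $E_t\ge0$ there,
$$j\int_{B(x,\rho)}E_t\ge\int_{B(x,\rho/2)}E_\tau\ge cM^{-3n}.$$
Insert this in (9), use $\eta\ge1/4$ on $B_\rho$, divide by $t$, and let $j\to\infty$. The result is
$$\nabla V_0(x)\cdot v\le-cM^{-3n}\le-4\gamma.$$

On $B_r$ we have $V_0\le5$. The second inequality of (5) follows from Step 3 where $V_0\le1$, and from Step 4 elsewhere. On $D\setminus B_r$ we have $V_0\ge4$. The third follows from Step 3 where $V_0\ge8$, and from Step 4 elsewhere. ∎

### A.4 Proofs of Theorems 1 and 2 and Corollary 1

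*Proof of Theorem 2.* Each $\delta$-net needs at most $C\delta^{-n}$ points, which gives the size bound.

(**Completeness.**) Take $W$ from Lemma 4 and $p=\mathcal SW$. By (2), $\phi(x)+\Pi\subset B(f(x),\alpha/2)$. By Lemma 3, replacing $V_0$ with $p$ changes each inequality by at most $Cs/M\le s$. So $p$ is feasible, which proves (b).

(**From the nets to all points.**) Let $p$ be any feasible polynomial. Markov's inequality gives $\|p\|_Q\le10+\sqrt n\,d^2\delta\|p\|_Q$. Hence $\|p\|_Q\le20$, and the first and second derivatives of $p$ are at most $CM^4$ on $Q$.

Let $x$ belong to one of the sets in (5), and let $x'$ be a point of its net within distance $\delta$. For $|e|\le\alpha/8$ we have $f(x')+e\in\phi(x')+\Pi$. By convexity, the inequality holds at $x'$ with this velocity. Passing to $x$ and $f(x)+e$ costs at most $CM^4\delta\le s$. The same estimate applies to (4). Thus (4)–(5) hold at all points with $2s$ in place of $s$, for all $v\in B(f(x),\alpha/8)$. Only such $v$ are used below.

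(**Flatness at the origin.**) Let $Q_0\subset B_{\alpha/16}$ be the cube centered at $0$ with half-side $\alpha/(16\sqrt n)\ge1/M$. For $x\in Q_0$, the ball $B(f(x),\alpha/8)$ contains $B_{\alpha/16}$. The first inequality of (5) then gives $|\nabla p|\le32s/\alpha\le sM$ on $Q_0$.

By Markov's inequality, all derivatives of $p$ of orders $1,\dots,k+1$ are at most $CsM^{3k+1}$ on $Q_0$. It follows that
$$|J|+|\nabla J|\le CsM^{3k+1}\ \text{ on }Q,\qquad|\nabla(p-J)|\le CsM^{3k+1}|x|^k\ \text{ on }Q_0.$$
On $D\setminus Q_0$ we have $\nabla p\cdot v\le2s$ and $(M|x|)^k\ge1$. Therefore, throughout $D$,
$$\nabla(p-J)\cdot v\le CsM^{4k+1}|x|^k=\frac{C\lambda\varepsilon}M|x|^k.$$
By Lemma 2, either form of the output satisfies
$$|V-p|+|\nabla V-\nabla p|\le C\varepsilon,\qquad\nabla V\cdot v\le\varepsilon\Big(\nabla U\cdot v+\frac\lambda2|x|^k\Big)\quad\text{on }D.\tag{10}$$

(**Soundness.**) The first bound in (10), together with (4), gives the level conditions of Definition 2. Where $3\le V\le6$, we have $5/2\le p\le13/2$. There (5) gives
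$$\nabla V\cdot v\le-\tfrac32\gamma+2s+C\gamma/M\le-\gamma.$$
So $V$ is an $\alpha/8$-certificate.

Let $g$ be as in (a). The last inequality gives $\nabla V\cdot g<0$ on $V^6\setminus B_r$. By (10), $\nabla V\cdot g\le-\varepsilon\lambda|x|^k/2$ on $B_r$. A minimizer of $V$ on $V^6$ has value below 6, so it is an interior critical point. It can only be the origin. This proves (a).

For (c), Lemma 1(b) gives a positive margin, and every smaller number is also a margin. So the procedure stops by (b). The converse follows from (a). ∎

*Proof of Theorem 1.* Apply Theorem 2 with $\phi=f$, taking $U=0$, $k=2$ and $\lambda=1$ for part (a). For polynomial certificates, omit $\mathcal N$ in the last step of the algorithm. The bounds (10) remain valid. ∎

*Proof of Corollary 1.* Choose a compact $D$ in the domain of $f$ whose interior contains the closure of the forward orbit of $K$, and rescale. Lemma 1(b) and Theorem 1(a) give the first claim.

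Let $U$ be an analytic strict local Lyapunov function. The analytic function $-\nabla U\cdot f$ is positive in a punctured neighborhood of $0$. By the Łojasiewicz inequality, it is at least a positive multiple of $|x|^k$ near $0$, for some integer $k\ge2$. Replacing $U$ by its Taylor polynomial of degree $k$ changes $\nabla U\cdot f$ by $O(|x|^{k+1})$. A multiple of this polynomial therefore satisfies Assumption 2 for small $r$, and Theorem 1(b) applies. The converse holds because tanh networks are analytic. ∎

### A.5 Proof of Theorem 3

Sample $F$ on an $\alpha/16$-net of $D\times\mathcal U$. The nearest-sample model $\Phi$ has error at most $\alpha/8$. So $\Phi(x,\kappa(x))$ satisfies (2) for every $\kappa\in\mathcal K$.

The set $\mathcal K$ is compact in the uniform norm. Fix a finite $\alpha$-net of it, and run Algorithm 1 for each member. If some feedback has margin $2\alpha$, the closed loop of a nearest member differs from its closed loop by at most $\alpha$. That member has margin $\alpha$ and is accepted. This proves (b).

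Let $\kappa$ be any accepted member, with closed loop $f$ and certificate $V$. Extend $\omega(x)=\kappa(x)-Ax$ to a $2\ell$-Lipschitz map on $\mathbb R^n$. It vanishes on $B_{2r}$. Hence $\eta*\omega$ vanishes on $B_r$, and it is everywhere within $2\ell h$ of $\omega$. Define, componentwise,
$$\hat\kappa=\operatorname{sat}\circ\,\mathcal N\big(Ax+\mathcal S\omega-(\mathcal S\omega)(0)\big).$$
Since $\operatorname{sat}$ is 1-Lipschitz and fixes the values of $\kappa$, Lemmas 2 and 3 give
$$|\hat\kappa-\kappa|\le\ell(2h+Cs)\ \text{ on }D,\qquad|\hat\kappa-\kappa|\le C\ell s|x|\ \text{ on }B_r.$$

Put $g(x)=F(x,\hat\kappa(x))$, so that $g(0)=0$. As $L_0\ell\le L=1$, we have $|g-f|\le3h=\alpha/8$. As $U$ is a quadratic form, $|\nabla U(x)|\le|x|$. Thus $\nabla U\cdot g\le(-2\lambda+Cs)|x|^2\le-\lambda|x|^2$ on $B_r$. By Theorem 2(a), $V$ is exact for $g$. ∎

### A.6 Proof of Theorem 4

Let $P$ be a large perfect square. We construct systems with Lipschitz constant at most $CP$ and margin at least a constant $\alpha_0$. Taking $L=\alpha_0R$ (half of this in part (c)) and $P$ comparable to a small multiple of $R$ then gives the theorem.

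Call a smooth diffeomorphism $\Psi$ *admissible* if it is the identity outside $\Sigma$, the first derivatives of $\Psi$ and $\Psi^{-1}$ are at most $C$, and the second derivatives of $\Psi$ are at most $CP$. If $f$ is $CP$-Lipschitz and bounded by $C$ on $Q$, so is $\Psi_*f=(D\Psi\,f)\circ\Psi^{-1}$, with a larger $C$. Moreover, $\Psi^{-1}$ maps $a$-solutions of $\Psi_*f$ to $Ca$-solutions of $f$.

Each starting field below has the following property: for a small constant $a$, all $a$-solutions from $B_{1/2}$ remain there and lie in $B_{1/32}$ after a uniformly bounded time. This property gives a constant margin, and it is inherited by $\Psi_*f$.

Put $\Sigma_0=\{1/4\le|x|\le3/8\}$ and $Z=\Sigma_0\cap P^{-1}\mathbb Z^n$. Then $cP^n\le|Z|\le CP^n$.

*Proof of (a).* Fix a smooth $\vartheta$ equal to $\pi$ on $[0,1/6]$ and to $0$ on $[1/4,\infty)$. For $z\in Z$, let $\Psi_z$ send $z+y$ to $z+y'$, where $y'$ is $y$ rotated by the angle $\vartheta(P|y|)$ in a fixed linear 2-plane containing $z$. These maps have disjoint supports. For $I\subset Z$, their composition $\Psi_I$ over $z\in I$ is admissible. Let $f_I=(\Psi_I)_*(-x)$.

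Put $z^\pm=(1\pm\frac1{4P})z$. The map $\Psi_z$ reverses the segment $[z^-,z^+]$. So this segment is part of an orbit of $f_I$, traversed outward if $z\in I$ and inward otherwise. If every $f_I$ has a decreasing network with at most $N$ neurons, the inner sums $V$ of these networks realize all $2^{|Z|}$ strict sign patterns of
$$\big(V(z^+)-V(z^-)\big)_{z\in Z}.$$

The points $z^\pm$ lie in $Q\cap(4P^2)^{-1}\mathbb Z^n$. Introduce the variables $X_{ji}=e^{w_{ji}/(2P^2)}$ and $Y_j=e^{2b_j-2\sum_iw_{ji}}$. At each such point $x$,
$$e^{2(w_j\cdot x+b_j)}=Y_j\prod_iX_{ji}^{4P^2(x_i+1)}$$
is a monomial of degree at most $CP^2$. Use $\tanh u=(e^{2u}-1)/(e^{2u}+1)$ and clear the positive denominators. Each difference then has the sign of a polynomial of degree at most $CNP^2$ in the $(n+2)N$ variables $a_j,X_{ji},Y_j$.

Warren's theorem [17] states that $q\ge v$ real polynomials of degree at most $d_0$ in $v$ variables have at most $(4ed_0q/v)^v$ strict sign patterns. So either $(n+2)N>|Z|$, or $2^{|Z|}\le(CP^2|Z|)^{(n+2)N}$. In both cases $N\ge cP^n/\log P$. ∎

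For (b) we need to know that a polynomial cannot be nearly flat on substantial parts of many intervals.

**Lemma 5.** Let $g\ne0$ be a polynomial in one variable, and let $\Theta>1$. Take $N$ intervals of equal length with disjoint interiors. Suppose that, in each such interval $J$, we have $|g|\le\Theta^{-1}\max_J|g|$ on a subset of relative measure at least $1/100$. Then $\deg g\ge cN\log\Theta$.

*Proof.* Scale the intervals to length 1. Replace each zero in the upper half-plane by its conjugate, which preserves $|g|$ on $\mathbb R$. Put $G(z)=g'(z)/g(z)=\sum_\zeta(z-\zeta)^{-1}$, summed over the zeros.

Fix an interval $J$, and let $z$ be its midpoint plus $i$. Then
$$\sum_\zeta|z-\zeta|^{-2}\le-\operatorname{Im}G(z)\le|G(z)|.$$
For $y\in J$, put $w=(y-z)/(z-\zeta)$ and $e_\zeta(y)=\log|1+w|-\operatorname{Re}w$. We have $e_\zeta\le|w|^2/2\le|z-\zeta|^{-2}$. Also $\int_J|e_\zeta|\le C|z-\zeta|^{-2}$. This follows from Taylor's theorem if $|z-\zeta|\ge3$, and from local integrability of the logarithm if $1\le|z-\zeta|<3$.

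Thus the function
$$u(y)=\log|g(y)/g(z)|=\operatorname{Re}\big((y-z)G(z)\big)+\sum_\zeta e_\zeta(y)$$
satisfies $\log\Theta\le\max_Ju+100\int_J|u|\le C|G(z)|$. So $|G|\ge a:=c\log\Theta$ at all $N$ points $z$.

Since $\operatorname{Re}(iG)>0$, the function $H=\operatorname{Re}\frac{iG}{iG+a}$ is positive, bounded and harmonic in the upper half-plane. It is at least $1/2$ wherever $|G|\ge a$. Harnack's inequality gives $H\ge c$ on each $J+i$. The Poisson formula on $\operatorname{Im}z>1$ and Fatou's lemma now yield
$$cN\le\int_{\mathbb R}H(y+i)\,dy\le\pi\lim_{Y\to\infty}YH(iY)=\frac{\pi\deg g}a.\qquad∎$$

*Proof of (b).* **Step 1: a planar system.** Choose smooth functions with values in $[0,1]$ as follows:

- $\chi$ equals 1 on $[1/4,3/8]$ and is supported in $(1/5,2/5)$;
- $\psi$ is $2\pi$-periodic, equals 1 on $[-1/2,1/2]$, and vanishes for $1\le|\theta|\le\pi$;
- $\zeta$ is even and $\pi$-periodic, equals 1 on $[\pi/3,2\pi/3]$, and vanishes on $[-\pi/6,\pi/6]$.

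In polar coordinates, consider
$$\dot\rho=-\rho\big(1-\chi(\rho)\psi(\theta)\zeta(P\rho)\big),\qquad\dot\theta=\rho\chi(\rho)\sin(P\rho).\tag{11}$$
This field is smooth, is $CP$-Lipschitz, and equals $-x$ outside the shell.

On $1/6\le\rho\le1/2$, a disturbance of size $a$ changes $\dot\rho$ and $\dot\theta$ by at most $Ca$. For a small constant $a$, the circles $P\rho\in\pi\mathbb Z$ in this region are crossed only inward. So is the circle $\rho=1/2$.

In the band $j\pi\le P\rho\le(j+1)\pi$, put $H=\rho-\frac{(-1)^j}4\sin\theta$. Along (11),
$$\dot H=-\rho(1-\chi\psi\zeta)-\tfrac14\rho\chi|\sin P\rho|\cos\theta\le-\rho/32.$$
Indeed, if $\chi\psi\zeta\le1/2$, the expression is at most $-\rho/4$. Otherwise $\chi$, $|\sin P\rho|$ and $\cos\theta$ are all at least $1/2$. For small constant $a$, the bounded function $H$ still decreases at a uniform rate along $a$-solutions. Each band is therefore left in bounded time, and (11) has the required property.

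**Step 2: its orbits fold.** Put
$$I_j=\tfrac\pi P[j+\tfrac13,j+\tfrac23],\qquad J_j=\tfrac\pi P[j-1,j+2].$$
Consider the multiples $j$ of 3 with $J_j\subset[1/4,3/8]$. There are at least $cP$ of them, and the $J_j$ have disjoint interiors.

For $t\in I_j$, the arc $\Gamma_t=\{\rho=t,\ |\theta|\le1/2\}$ is part of an orbit. By Step 1, this orbit enters and leaves its band through the two boundary circles. After dividing (11) by $\rho$, reflection of $\rho$ about either circle, combined with time reversal, preserves the equations. By uniqueness, the orbit is symmetric about each crossing. It therefore traverses an arc $\Gamma_{t^+}$ before $\Gamma_t$ and an arc $\Gamma_{t^-}$ after it, with $t^\pm\in I_{j\pm1}$.

Now set $w(\theta)=P^{-2}\sin(P^{3/2}\theta)$. Push (11) forward by the admissible planar map $(\rho,\theta)\mapsto(\rho+\chi(\rho)w(\theta),\theta)$. For $n>2$, append the equations $\dot x_i=-x_i$, $i\ge3$. The two blocks are decoupled, so the resulting system has a constant margin.

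Let $p$ be a decreasing polynomial of degree $d_0$, restricted to the invariant plane and written in polar coordinates. We may assume $d_0\le P\log P$. Define
$$\tilde p(t,\theta)=p(t+w(\theta),\theta),\qquad m_j(\theta)=\max_{t\in J_j}|\partial_t\tilde p(t,\theta)|.$$
For $t\in I_j$ and every $|\theta_0|\le1/2$, the order of the three arcs gives
$$0<\int_{-1/2}^{1/2}|\partial_\theta\tilde p(t,\theta)|\,d\theta\le\tilde p(t^+,\theta_0)-\tilde p(t^-,\theta_0)\le\frac{3\pi}Pm_j(\theta_0).$$
Minimizing over $\theta_0$ shows that
$$|\partial_\theta\tilde p|\le\frac{30\pi}Pm_j(\theta)\tag{12}$$
on at least $9/10$ of the rectangle $I_j\times[-1/2,1/2]$.

**Step 3: the oscillation controls the radial derivative.** Fix $\rho\in I_j$ at distance at least $P^{-2}$ from its endpoints. Since $p$ decreases,
$$(-1)^j(p_\theta+w'p_\rho)\le0\quad\text{at }(\rho,\theta),\qquad|\theta|\le1/2.$$
The functions $q_\pm=p_\theta\pm P^{-1/2}p_\rho$ are trigonometric polynomials in $\theta$ of degree at most $d_0$. Each vanishes identically or has at most $2d_0$ zeros on the circle.

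In every period of $w$, the derivative $w'$ takes both values $\pm P^{-1/2}$. So $(-1)^jq_\pm\le0$ throughout any full period containing no isolated zero of $q_+$ or $q_-$. On such a period, $|p_\rho|\le\sqrt P\,|p_\theta|$. The remaining values of $\theta$ have measure at most $C(d_0+1)P^{-3/2}=o(1)$.

The condition $|w'|\le\frac12P^{-1/2}$ holds on a fraction $1/3-o(1)$ of $[-1/2,1/2]$. Where both conditions hold, $|p_\rho|\le2\sqrt P\,|p_\theta+w'p_\rho|$. The shear $(t,\theta)\mapsto(t+w(\theta),\theta)$ preserves area and moves points by $o(|I_j|)$. Hence $|\partial_t\tilde p|\le2\sqrt P\,|\partial_\theta\tilde p|$ on a fraction at least $1/3-o(1)$ of the rectangle. With (12), this gives
$$|\partial_t\tilde p|\le60\pi P^{-1/2}m_j(\theta)\tag{13}$$
on at least $1/5$ of each rectangle, for large $P$.

By averaging, there is one $\theta$ such that, for at least a tenth of the indices $j$, inequality (13) holds on at least a tenth of $I_j$. That is at least $1/90$ of $J_j$. Apply Lemma 5 to the nonzero polynomial $\partial_t\tilde p(\cdot,\theta)$, with $\Theta=\sqrt P/(60\pi)$. It gives $d_0\ge cP\log P$. ∎

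*Proof of (c).* Split $\mathcal U$ into $P^m$ equal closed cubes $\mathcal U_j$. Choose an index $j_*$ and points $z_j\in Z$ for $j\ne j_*$. Define
$$E=\Big(\Sigma_0\times\bigcup_j\partial\mathcal U_j\Big)\cup\bigcup_{j\ne j_*}\big(\{z_j\}\times\mathcal U_j\big),\qquad F(x,u)=-\min\{1,3P\operatorname{dist}((x,u),E)\}\,x.$$
This field is $CP$-Lipschitz on $Q\times\mathcal U$.

Consider the feedback equal to $0$ on $B_{1/8}$, equal to the center of $\mathcal U_{j_*}$ outside $B_{1/5}$, and affine in $|x|$ in between. It belongs to $\mathcal K$, and its closed loop is $-x$. So $F$ is covered by Theorem 3(b). Conversely, a continuous feedback with no equilibrium in the connected set $\Sigma_0$ must map it into $\operatorname{int}\mathcal U_{j_*}$. A correct output therefore identifies $j_*$.

An evaluation with $u\in\operatorname{int}\mathcal U_j$ reveals only whether $z_j$ is the grid point within distance $1/(3P)$ of $x$, if there is such a point. Other evaluations reveal nothing. Let an adversary answer "no" until the last untested point of $Z$ for that cube. After fewer than $(P^m-1)|Z|$ evaluations, two cubes still have untested points, and either could be $\mathcal U_{j_*}$. So $cP^{n+m}$ evaluations are necessary. ∎

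## Appendix B: Limitations and future work

1. The upper and lower bounds on the width differ by a factor $(\log R)^{n+1}$. By Theorem 4(b), the upper bound cannot be improved by lowering the polynomial degree.
2. The constants depend on the dimension, the linear program is large, and the output weights in Lemma 2 can be very large. We report no experiments and make no claim of practical efficiency.
3. The controller search enumerates a net of feedbacks with a prescribed local gain. Its sample count is optimal, but its running time is not polynomial.
4. We assume evaluations of the vector field at chosen points, with bounded errors. Learning from a single trajectory is not covered.
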